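# When Are Oblivious Bounds on the Probability of Boolean Functions Exact?

Claude

*Autonomous unpublished manuscript*

Dissociation bounds the probability of a positive DNF by giving terms private copies of their variables. The bound is *oblivious* if it stays valid when the terms are conjoined with arbitrary events independent of the dissociated variables. We ask whether an oblivious lower bound can be *exact* when all variables are dissociated at once. We prove that it can for every bipartite 2-DNF and for the path DNF of every network, with arbitrary probabilities. For a Boolean conjunctive query without self-joins, exact oblivious bounds exist on all tuple-independent databases if and only if the query is *linear*. This class contains #P-hard queries. For $k$-partite DNFs, some oblivious bound recovers a fraction $2/k$ of $-\ln(1-\mathbb P[\varphi])$, and this fraction is optimal. For a fixed query and fixed $\varepsilon$, a randomized polynomial-time algorithm finds, with high probability, an oblivious bound within a factor $1-\varepsilon$ of these guarantees on the same logarithmic scale.

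## 1. INTRODUCTION

The tuples of a join over probabilistic tables are correlated, which is why query evaluation is #P-hard in general [Dalvi and Suciu 2007]. Gatterbauer and Suciu [2014] remove such correlations by *dissociation*. In $xy_1\vee\dots\vee xy_d$, they replace $x$ by independent copies with probabilities $p'_1,\dots,p'_d$. The result is a lower bound for all probabilities of the $y_j$ iff $\prod_j(1-p'_j)\ge 1-\mathbb P[x]$. They handle several variables one at a time, and remark that their conditions need no longer be necessary in that case (their footnote 7).

Their optimal bounds for one variable have a further property: they are exact when all $y_j$ are true. We ask whether this property survives when all variables are dissociated together. In database terms:

> *Can a join be replaced by a table of independent tuples, so that every selection on it gets a lower bound and the unselected query gets its true probability?*

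If the join has $N$ tuples, then $N$ numbers must satisfy $2^N$ inequalities, one of them with equality.

*Example* 1.1 (*Complete Bipartite DNF*). Let $f=\bigvee_{i,j\in[n]}y_{ij}x_iz_j$, where every $x_i$ and $z_j$ has probability $1/n$. When all $y_{ij}$ are true, $f$ has probability $P=(1-(1-1/n)^n)^2\approx0.40$.

Under the one-variable rule, the probabilities of the copies of each $x_i$ sum to at most $-\ln(1-1/n)\le 1/(n-1)$. However they are chosen, the resulting lower bound is at most $1/(n-1)$. Dissociating the $z_j$ as well only lowers it.

Now replace every product $x_iz_j$ by an independent event of probability $1-(1-P)^{1/n^2}\approx 0.51/n^2$. This bound is exact, and it is still oblivious (Example 7.3). ∎

Our main result is that neither the symmetry nor the product form of this example is needed. Exact oblivious bounds exist whenever the terms are the paths of a network. The reason is a fractional form of Harris's inequality [1960]. If subfamilies $F$ of the paths have weights $\alpha_F\ge0$, and every path receives total weight at least 1, then

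$$\mathbb P[\text{no path is open}]\ \ge\ \prod_F\mathbb P[\text{no path in }F\text{ is open}]^{\alpha_F}.\tag{1}$$

For integer weights this holds for every positive DNF, by Harris's inequality. For fractional weights it can fail already for $x_1x_2\vee x_2x_3\vee x_3x_1$.

**A dichotomy for queries.** A query is *linear* if its atoms can be ordered so that each variable occurs in consecutive atoms [Meliou et al. 2010]. Among Boolean conjunctive queries without self-joins, these are precisely the ones with exact oblivious bounds on every database. They include all hierarchical queries, all chain queries, and the standard hard query $R(X),S(X,Y),T(Y)$. The same class marks the tractability boundary for resilience under bag semantics [Makhija and Gatterbauer 2023].

**Finding the bounds.** An exact bound reveals the query probability, so we cannot expect to compute one efficiently. We therefore approximate it, measuring quality on the scale $-\ln(1-\mathbb P[\varphi])$. By concavity, a lower bound within a factor $1-\varepsilon$ on this scale is also within a factor $1-\varepsilon$ of $\mathbb P[\varphi]$. The scale also separates probabilities very close to 1, which occur in the experiments of Gatterbauer and Suciu [2014].

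**Main contributions.** (1) We prove that path DNFs have exact oblivious lower bounds, and that one bound can be exact for a whole monotone sequence of source and sink selections (Theorem 4.2). (2) We determine the worst-case loss for $k$-partite DNFs (Theorem 4.3). (3) We prove the dichotomy for queries (Theorem 5.1). (4) We compute nearly exact oblivious bounds for each fixed linear query and fixed accuracy in randomized polynomial time (Theorem 6.1). For every nonlinear query, even estimating $-\ln(1-\mathbb P[\varphi])$ within some constant relative error is NP-hard (Prop. 5.3). The exponent of our running time grows with $1/\varepsilon$, and we do not propose the algorithm as a practical method.

**Outline.** Sections 2 and 3 fix notation and reduce the question to a linear program. Section 4 proves the existence results, and Sect. 5 applies them to queries. Section 6 gives the algorithm and Sect. 7 gives examples. Sections 8 and 9 discuss earlier work and open problems.

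## 2. NOTATIONS AND CONVENTIONS

The variables $x_v$, $v\in V$, are independent with probabilities $p_v\in(0,1)$. A DNF is given by a finite family $E$ of nonempty subsets of $V$, called *terms*. Repeated terms are allowed. For $F\subseteq E$ we write $\varphi_F=\bigvee_{e\in F}\bigwedge_{v\in e}x_v$.

The *weight* of an event of probability $P$ is $-\ln(1-P)$, so weights of independent events add under disjunction. We write

$$c_v=-\ln(1-p_v),\qquad H(F)=-\ln\big(1-\mathbb P[\varphi_F]\big),$$

and $w(F)=\sum_{e\in F}w_e$ for any vector $w$.

The family $E$ is *$k$-partite* if $V$ splits into layers $V_1,\dots,V_k$ and every term has exactly one variable in each layer. A *fractional transversal* is a vector $\ell\ge0$ with $\sum_{v\in e}\ell_v\ge1$ for all $e\in E$. We denote the minimum of $\sum_vc_v\ell_v$ over fractional transversals by $\tau^*$, and over those with 0/1 entries by $\tau$.

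A *query* is a Boolean conjunctive query without self-joins or constants. A *database* gives each of its tuples an independent probability in $(0,1)$. A *witness* is the set of tuples used by one satisfying valuation. The witnesses are the terms of the *lineage*, which is $k$-partite for a query with $k$ atoms.

## 3. SIMULTANEOUS DISSOCIATION AND EXACT BOUNDS

We attach a fresh variable $y_e$ to each term. It stands for whatever selection or further join is later applied to that term.

*Definition* 3.1 (*Simultaneous Dissociation*). Let

$$f=\bigvee_{e\in E}\Big(y_e\wedge\bigwedge_{v\in e}x_v\Big),\qquad f'=\bigvee_{e\in E}\Big(y_e\wedge\bigwedge_{v\in e}x'_{v,e}\Big),$$

where all $x'_{v,e}$ are fresh. Their probabilities matter only through the weights $w_e\ge 0$ of the events $\bigwedge_{v\in e}x'_{v,e}$. We call $w$ an *oblivious lower bound* if $\mathbb P[f']\le\mathbb P[f]$ for all probabilities of $\mathbf y$ in $[0,1]$. Oblivious upper bounds are defined in the same way.

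PROPOSITION 3.2 (OBLIVIOUS BOUNDS AS INEQUALITIES). *A vector $w\ge0$ is an oblivious lower bound iff $w(F)\le H(F)$ for all $F\subseteq E$. It is an oblivious upper bound iff $w_e\ge H(\{e\})$ for all $e\in E$.*

PROOF. As in [Gatterbauer and Suciu 2014, Prop. 4.4], condition on the set $F$ of terms whose $y_e$ is true. Then $f'$ has weight $w(F)$ and $f$ has weight $H(F)$, and any one $F$ can be given probability 1. For upper bounds the singletons suffice, since $H(F)\le\sum_{e\in F}H(\{e\})$ by Harris's inequality. □

The best upper bound therefore keeps the original probabilities, and only lower bounds can gain from dissociating simultaneously. We call an oblivious lower bound *exact on $F$* if $w(F)=H(F)$, and *exact* if it is exact on $E$.

PROPOSITION 3.3 (DUALITY). *Let $E_1,\dots,E_m\subseteq E$ and $n_e=|\{i:e\in E_i\}|$. The maximum of $\sum_iw(E_i)$ over oblivious lower bounds equals*

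$$\min\Big\{\sum_F\alpha_FH(F)\ :\ \alpha\ge0,\ \sum_{F\ni e}\alpha_F\ge n_e\text{ for all }e\Big\}.\tag{2}$$

PROOF. By Prop. 3.2, the two sides are dual linear programs, and both are feasible. □

LEMMA 3.4 (TRANSVERSALS). *We have $\tau-|V|\ln2\le H(E)\le\tau$. Every oblivious lower bound satisfies $w(E)\le\tau^*$.*

PROOF. The formula $\varphi_E$ is false iff all variables of some transversal are false. This has probability between $e^{-\tau}$ and $2^{|V|}e^{-\tau}$.

Let $F_v$ be the family of terms containing $v$. Since $\varphi_{F_v}$ implies $x_v$, we have $w(F_v)\le c_v$. Every fractional transversal $\ell$ thus gives $w(E)\le\sum_v\ell_vw(F_v)\le\sum_v\ell_vc_v$. □

For large $c_v$, an integrality gap therefore rules out exactness. For $x_1x_2\vee x_2x_3\vee x_3x_1$ with all $c_v=c$, we have $\tau=2c$ and $\tau^*=3c/2$.

## 4. EXISTENCE OF EXACT OBLIVIOUS BOUNDS

We first express $H(F)$ as the cost of an online transversal problem (Sect. 4.1). A feasible $\alpha$ in Eq. 2 then gives an online fractional transversal. We round it online, for networks (Sect. 4.2) and for $k$-partite DNFs (Sect. 4.3).

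### 4.1. The Weight of a DNF as an Online Cost

Give each variable an independent random *price* $\kappa_v\ge0$ with

$$\mathbb P[\kappa_v>s]=\frac{p_ve^{-s}}{1-p_v+p_ve^{-s}}\qquad(s\ge0).$$

An *exploration* reveals the prices one at a time, choosing the next variable from the prices seen so far. A *strategy* decides, immediately after $\kappa_v$ is revealed, whether to keep $v$ or to delete it and pay $\kappa_v$. It *blocks* $F$ if it always deletes a variable from every term of $F$. The next lemma is a version of an identity of Hazan and Jaakkola [2012, Theorem 1].

LEMMA 4.1 (ONLINE COST). *For every exploration, the minimum expected cost of blocking $F$ is $H(F)$. It is attained by a rule $\sigma_F$ that depends only on its own earlier decisions, the current variable, and its price.*

PROOF. At any time, let $\Phi\in[0,\infty]$ be the weight of $\varphi_F$ after setting the deleted variables to false and the kept ones to true. Initially $\Phi=H(F)$. A strategy blocks $F$ iff $\Phi$ stays finite, and then $\Phi=0$ at the end.

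Suppose $\Phi$ is finite and $v$ comes next. Let $\Phi_0\le\Phi_1$ be the values after deleting and after keeping $v$. Then $e^{-\Phi}=(1-p_v)e^{-\Phi_0}+p_ve^{-\Phi_1}$, and $\Phi_0$ is finite. Since $\kappa_v$ is independent of the past,

$$\mathbb E\min(\Phi_0+\kappa_v,\Phi_1)=\Phi_0+\int_0^{\Phi_1-\Phi_0}\mathbb P[\kappa_v>s]\,ds=\Phi_0-\ln\big(1-p_v+p_ve^{\Phi_0-\Phi_1}\big)=\Phi .$$

So the cost paid so far plus $\Phi$ is a submartingale for every blocking strategy. It is a martingale for the rule $\sigma_F$ that takes the smaller option, and this rule keeps $\Phi$ finite. □

### 4.2. Exact Bounds for Networks

A *network* is a finite graph, directed or undirected, with disjoint sets $S$ of sources and $T$ of sinks. Each edge is either *permanent* or carries its own variable. We require every path from $S$ to $T$ to carry at least one variable. The *path DNF* has one term for each simple path from $S$ to $T$.

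Every bipartite DNF $\bigvee_{(i,j)\in G}x_iz_j$ is a path DNF. Take one arc for each variable, and join the head of $x_i$ to the tail of $z_j$ by a permanent arc for each $(i,j)\in G$. The sources are the tails of the $x_i$, and the sinks are the heads of the $z_j$.

THEOREM 4.2 (EXACT OBLIVIOUS BOUNDS). *Let $E$ be the path DNF of a network. Let $S_1\subseteq\dots\subseteq S_m\subseteq S$ and $T\supseteq T_1\supseteq\dots\supseteq T_m$, and let $E_i$ consist of the paths from $S_i$ to $T_i$. Then some oblivious lower bound is exact on all of $E_1,\dots,E_m$. In particular, $E$ has an exact oblivious lower bound, and Eq. 1 holds.*

PROOF. By Prop. 3.3, it suffices to show that $\sum_iH(E_i)\le\sum_F\alpha_FH(F)$ for every $\alpha$ feasible in Eq. 2. Discard all nodes that cannot be reached from $S$. Put

$$g(s)=|\{i:s\in S_i\}|,\qquad h(t)=|\{i:t\notin T_i\}|.$$

Then $s\in S_i$ iff $g(s)\ge m-i+1$, and $t\in T_i$ iff $h(t)\le m-i$. A path $e$ from $s$ to $t$ therefore has $n_e\ge g(s)-h(t)$.

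*Lengths.* Run all the rules $\sigma_F$ on the same prices. Give permanent edges length 0, and give edge $v$ the length

$$\ell_v=\sum_F\alpha_F\,\mathbf 1[\sigma_F\text{ deletes }v].\tag{3}$$

This length is known as soon as $\kappa_v$ is revealed. Each $\sigma_F$ blocks $F$, so a path $e$ has length at least $\sum_{F\ni e}\alpha_F\ge n_e$. For a node $u$, define

$$\beta(u)=\max_{s\in S}\big(g(s)-\operatorname{dist}_\ell(s,u)\big).$$

Then $\beta(s)\ge g(s)$ for all sources and $\beta(t)\le h(t)$ for all sinks.

*Exploration.* Compute $\beta$ by Dijkstra's algorithm, starting from an auxiliary root joined to each source $s$ by an arc of length $m-g(s)$. Nodes are settled in order of nonincreasing $\beta$. When $u$ is settled, reveal the prices of the unrevealed edges that can be traversed from $u$, and call $u$ their *origin*. The value of $\beta$ at the origin of $v$ is then known before $\kappa_v$ is revealed.

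*Rounding.* For $\theta\in(0,m]$, consider the strategy that deletes an edge $v$ with origin $u$ iff

$$\beta(u)-\ell_v<\theta\le\beta(u).$$

Let $\theta\in(m-i,m-i+1]$, and take a path from $s\in S_i$ to $t\in T_i$. Since $\beta(s)\ge\theta>\beta(t)$, the path has a step from some $u$ to some $u'$ with $\beta(u)\ge\theta>\beta(u')$. Along an edge, $\beta$ drops by at most the length of that edge. So this step uses a variable edge $v$, and $\beta(u)-\ell_v\le\beta(u')<\theta$. Its origin is $u$, because $u$ is settled before $u'$. Hence $v$ is deleted, and the strategy blocks $E_i$.

For fixed prices, the set of $\theta$ for which $v$ is deleted has measure at most $\ell_v$. Using Lemma 4.1 in the first and last steps,

$$\sum_iH(E_i)\le\int_0^m\mathbb E[\text{cost of strategy }\theta]\,d\theta\le\mathbb E\sum_v\kappa_v\ell_v=\sum_F\alpha_FH(F).$$

For $m=1$, $S_1=S$ and $T_1=T$, this is Eq. 1. □

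### 4.3. The Optimal Factor for $k$-partite DNFs

We use the thresholds from Lovász's rounding for $k$-partite hypergraphs [Lovász 1975; Aharoni et al. 1996]. For $k\ge2$, there are random $\theta_1,\dots,\theta_k$, each uniform on $[0,2/k]$, whose sum is always 1. To construct them, let $U$ be uniform on $[0,1]$ and $U'=(U+\frac12)\bmod 1$. Use pairs $(U,1-U)$ and, if $k$ is odd, one triple $(U,U',\frac32-U-U')$. Then scale by $2/k$.

THEOREM 4.3 ($k$-PARTITE DNFs). *For $k\ge2$, every $k$-partite DNF has an oblivious lower bound with $w(E)\ge\frac2kH(E)$. For no $k$ can the factor $2/k$ be increased.*

PROOF. Let $\alpha$ be feasible in Eq. 2 with all $n_e=1$. Explore in any fixed order and define $\ell$ by Eq. 3. Draw the thresholds independently of the prices, and delete $v\in V_a$ iff $\theta_a\le\ell_v$. Every term has total length at least $1=\sum_a\theta_a$, so this blocks $E$. Given the prices, $v$ is deleted with probability at most $\frac k2\ell_v$. Lemma 4.1 gives $H(E)\le\frac k2\sum_F\alpha_FH(F)$, and Prop. 3.3 gives the bound.

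Aharoni et al. [1996] construct $k$-partite families in which $\tau/\tau^*$, for equal $c_v$, is arbitrarily close to $k/2$. Let the common value $c_v$ tend to infinity and apply Lemma 3.4. □

## 5. A DICHOTOMY FOR PROBABILISTIC QUERIES

A *triad* consists of three atoms $B_0,B_1,B_2$ such that any two are joined by a path using no variable of the third [Freire et al. 2015]. Here a path is a sequence of atoms, each linked to the next by a shared variable. Tucker [1972] proved that the columns of a 0/1 matrix can be ordered with consecutive ones in every row iff its bipartite incidence graph has no asteroidal triple of columns. With atoms as columns and variables as rows, this says that *a query is linear iff it has no triad*.

THEOREM 5.1 (DICHOTOMY). *Let $Q$ be a Boolean conjunctive query without self-joins.*

(1) *If $Q$ is linear, then its lineage on every database has an exact oblivious lower bound. Given a linear ordering of the atoms and any ordering of the tuples of the first atom, the bound can be chosen to be exact on every selection of a prefix of these tuples.*

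(2) *If $Q$ is not linear, then for every $\varepsilon>0$ there is a database on which all oblivious lower bounds satisfy $w(E)\le(\frac9{10}+\varepsilon)H(E)$, with $H(E)>0$.*

For part (2), we embed a graph into the lineage.

LEMMA 5.2 (EMBEDDING). *Let $Q$ have a triad. Let $G$ arise from a simple graph $G_0$ without isolated vertices by subdividing every edge twice. In polynomial time, we can construct a database with distinct "light" tuples $t_u$, one for each vertex $u$ of $G$, with the following property. The light tuples of each witness are those of the two ends of an edge of $G$, and every edge arises in this way.*

PROOF. Color the vertices of $G_0$ with 0, and the two new vertices on each edge with 1 and 2. For $I\subseteq\{0,1,2\}$, let $\sim_I$ be the equivalence relation on the edges of $G$ generated by sharing a vertex with color in $I$. The coloring is proper, so $\omega\sim_i\omega'$ means that $\omega=\omega'$ or that they share their end of color $i$.

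*Claim.* If $\omega_0\sim_{01}\omega_1\sim_{12}\omega_2\sim_{02}\omega_0$, then some edge $\omega$ satisfies $\omega\sim_i\omega_i$ for $i=0,1,2$.

To see this, represent the three relations by simple paths in the vertex-edge incidence graph of $G$. A path with colors $\{1,2\}$ visits at most two vertices of $G$, and each of the other two paths visits at most three. Every cycle of $G$ has at least nine vertices, so the union of the three paths is a tree. The median of $\omega_0,\omega_1,\omega_2$ in this tree lies on all three paths. No color is allowed on all three, so the median is an edge $\omega$ of $G$. The segment from $\omega$ to $\omega_i$ lies on both paths that end at $\omega_i$, so it uses only color $i$. This proves the claim.

For a query variable $X$, let $I(X)=\{i:X\text{ occurs in }B_i\}$. Each edge $\omega$ defines the valuation that sends $X$ to the $\sim_{I(X)}$-class of $\omega$. Write $A(\omega)$ for the image of an atom $A$ under this valuation. The database consists of all tuples $A(\omega)$. By construction, $\omega\sim_i\omega'$ implies $B_i(\omega)=B_i(\omega')$.

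Take any witness, and write its tuples as $A(\omega_A)$. If $A$ and $A'$ share $X$, then $\omega_A\sim_{I(X)}\omega_{A'}$. Following the three paths of the triad gives $\omega_{B_i}\sim_{ij}\omega_{B_j}$ for $i\ne j$. By the claim, the witness contains $B_0(\omega),B_1(\omega),B_2(\omega)$ for a single edge $\omega$.

Next suppose that $B_i(\omega)=B_i(\omega')$. Apply the last paragraph to the witness of $\omega$, with $\omega_{B_i}=\omega'$ and $\omega_A=\omega$ for all other atoms. The resulting edge is $\sim_j$-equivalent to $\omega$ for both colors $j\ne i$, so it equals $\omega$. Hence $\omega\sim_i\omega'$.

The tuples of $B_i$ thus correspond exactly to the $\sim_i$-classes. For a vertex $u$ of color $i$, define $t_u=B_i(\omega)$ for any edge $\omega$ at $u$. The light tuples among $B_0(\omega),B_1(\omega),B_2(\omega)$ are then those of the two ends of $\omega$. □

PROOF OF THEOREM 5.1. (1) We use the flow network of Meliou et al. [2010]. Let $A_1,\dots,A_k$ be the linear ordering. For $1\le a<k$, create a node for each valuation of the variables shared by $A_a$ and $A_{a+1}$. A tuple of $A_a$ becomes an arc between its two projections. Each tuple of $A_1$ starts at its own source, and each tuple of $A_k$ ends at its own sink.

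Every variable occurs in consecutive atoms, so tuples that agree with their neighbors agree globally. The source-sink paths are therefore exactly the witnesses. Apply Theorem 4.2 with the prefixes as the $S_i$ and with all $T_i=T$.

(2) Take the database of Lemma 5.2. Let it have $N$ tuples, and let $G$ have $n$ vertices. Give the light tuples probability $1-2^{-M}$ and all others probability $1-2^{-Mn}$. Then $\tau=\operatorname{vc}(G)\,M\ln2$, where $\operatorname{vc}$ is the vertex cover number. Putting $\frac12$ on every light tuple shows that $\tau^*\le\frac n2M\ln2$. By Lemma 3.4,

$$\operatorname{vc}(G)-\frac NM\le\frac{H(E)}{M\ln2}\le\operatorname{vc}(G),\qquad\frac{w(E)}{M\ln 2}\le\frac n2.\tag{4}$$

If $G_0$ is a triangle, then $G$ is a 9-cycle and $\operatorname{vc}(G)=5$. Now let $M$ grow. □

PROPOSITION 5.3 (HARDNESS). *There is a constant $\varepsilon_0>0$ such that, for every nonlinear query, estimating the weight $H(E)$ of the lineage within relative error $\varepsilon_0$ is NP-hard.*

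PROOF. For graphs $G_0$ of maximum degree 3, estimating $\operatorname{vc}(G_0)$ within some constant relative error is NP-hard [Berman and Karpinski 1999]. If $G_0$ has $m_0$ edges, then $\operatorname{vc}(G)=\operatorname{vc}(G_0)+m_0$ [Poljak 1974], which is at most $4\operatorname{vc}(G_0)$. Take $M=N^2$ in Eq. 4. An estimate of $H(E)$ then determines $\operatorname{vc}(G_0)$ up to $4\varepsilon_0\operatorname{vc}(G_0)+1/N$. □

## 6. COMPUTING NEARLY EXACT OBLIVIOUS BOUNDS

The linear program of Sect. 3 has exponentially many constraints, whose right-hand sides are #P-hard to evaluate. We replace it by one of polynomial size. Throughout this section, $E$ is $k$-partite with $k\ge2$. We set $\rho=1$ if $E$ is the lineage of a linear query, with the layers in linear order, and $\rho=k/2$ otherwise.

THEOREM 6.1 (APPROXIMATION SCHEME). *Fix $k\ge2$ and $\varepsilon\in(0,1)$. Given $E$, rational probabilities in $(0,1)$, and $\delta>0$, a randomized algorithm computes a vector $w$ in time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$, $w$ is an oblivious lower bound and $w(E)\ge(1-\varepsilon)H(E)/\rho$.*

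The online problem of Sect. 4.1 has $|V|$ rounds. We approximate it, for all $F$ at once, by a game with a constant number of rounds (Sect. 6.1). We then read $w$ off the dual of a sampled relaxation of that game (Sect. 6.2).

### 6.1. A Game with a Constant Number of Rounds

LEMMA 6.2 (SCALING). *If every $c_v$ is replaced by a value of at least $sc_v$, where $0<s\le1$, then the weight of $\varphi_E$ remains at least $s^kH(E)$.*

PROOF. Fix a layer $V_a$. Let $B\subseteq V_a$ be the random set of variables that would complete a term together with the true variables of the other layers. Then $e^{-H(E)}=\mathbb E\,e^{-c(B)}$. Scaling this layer by $s$ gives $\mathbb E\,e^{-sc(B)}\le e^{-sH(E)}$ by Jensen's inequality. Repeat for each layer and use monotonicity. □

Choose a constant $\gamma\le\varepsilon/(6k+2)$ with $1/\gamma$ an integer, and set

$$r^+=\gamma^{-4},\qquad r=(1-\gamma)r^+,\qquad\eta=\frac{\gamma^2}{3k|E|}.$$

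Choose an integer $m\ge2\max_vc_v$, polynomially bounded in the input size, and rationals $\pi_v$ with

$$(1-\gamma)c_v\le-mr^+\ln(1-\pi_v)\le c_v.$$

Then $\pi_v\le\frac12$. We regard $x_v$, up to this rounding, as the disjunction of independent *coins* $u=(v,j,i)$ with $j\in[m]$ and $i\in[r^+]$, each of probability $\pi_u=\pi_v$. *Round* $(a,i)$ consists of the coins $(v,j,i)$ with $v\in V_a$. Rounds are ordered lexicographically. We write $d(q\|p)$ for the binary relative entropy.

The *game for $F$* uses only the $kr$ rounds with $i\le r$. Each round has three steps.

1. For each coin $u$ of the round, the player buys a *level* $q_{u,g}=(1-\gamma)\pi_u\,g/J$ with $g\in\{0,\dots,J\}$. Its price $d_{u,g}$ is $d(q_{u,g}\|(1-\gamma)\pi_u)$, rounded up to a rational. The top level is free.
2. Nature draws independent uniform numbers $\xi_u\in[0,1)$. Coin $u$ *comes up* if $\xi_u$ is below its level.
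3. The player may kill coins that came up in this round, at price $1/\gamma$ each.

A variable is *live* if one of its coins came up and was not killed. After no round may all variables of a term of $F$ be live. Let $\Gamma(F)$ be the minimum expected total price. The game is a finite Markov decision process whose state is the set of live variables, so memory and private randomness do not lower its value.

Lowering a level by at most one grid step raises $d$ by at most $(2+\ln J)/J$. We can therefore take $J$ polynomially large, and the prices accurate enough, that rounding all levels down and all prices up costs at most $\eta$ in total. We may also assume $d_{u,g}\le1$.

LEMMA 6.3 (VALUE OF THE GAME). *We have $\Gamma(E)\ge(1-\gamma)^{6k}H(E)$, and $\Gamma(F)\le(1+\gamma)H(F)+\eta$ for every $F\subseteq E$.*

PROOF. *Lower bound.* Fix an optimal deterministic strategy for $E$, and let $Y$ be the set of coins that come up. Let $\mu$ be the product law on the coins of the game with probabilities $(1-\gamma)\pi_u$. By the chain rule, the expected price of the levels is at least the relative entropy of the law of $Y$ with respect to $\mu$.

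The number of kills is at least $\Delta(Y)$, the least number of coins whose removal from $Y$ makes $\varphi_E$ false. Since $1/\gamma\ge\ln(1/\gamma)$, the Gibbs variational principle gives

$$\Gamma(E)\ge-\ln\mathbb E_\mu\big[\gamma^{\Delta}\big].$$

Remove each coin of a $\mu$-sample independently with probability $\gamma$. Given the sample, this makes $\varphi_E$ false with probability at least $\gamma^\Delta$. So $\Gamma(E)$ is at least the weight of $\varphi_E$ when each $x_v$ is a disjunction of $mr$ coins of probability $(1-\gamma)^2\pi_v$.

For $\pi\le\frac12$ and $0\le s\le1$, we have $-\ln(1-s\pi)\ge-s^2\ln(1-\pi)$. Each $x_v$ therefore has weight at least $(1-\gamma)^6c_v$, and Lemma 6.2 applies.

*Upper bound.* Take all coins, including those with $i>r$, with probabilities $\pi_u$. Let $X$ have their law conditioned on $\varphi_F$ being false. Order the coins round by round, and put

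$$q_u=\mathbb P[X_u=1\mid\text{earlier rounds}],\qquad q'_u=\mathbb P[X_u=1\mid\text{earlier coins}].$$

Both are at most $\pi_u$, because the conditioning event is decreasing. The relative entropy of a conditioned law with respect to the original one is minus the logarithm of the probability of the condition. So the chain rule gives

$$\sum_u\mathbb E\,d(q'_u\|\pi_u)\le H(F).\tag{5}$$

Since $q_u$ is the expectation of $q'_u$ given the earlier rounds,

$$\mathbb E\,d(q'_u\|\pi_u)=\mathbb E\,d(q_u\|\pi_u)+\mathbb E\,d(q'_u\|q_u).\tag{6}$$

Fix a layer $a$. Let $I_i$ and $I'_i$ be the sums of $\mathbb E\,d(q_u\|\pi_u)$ and of $\mathbb E\,d(q'_u\|\pi_u)$ over round $(a,i)$. We claim that

$$I_i\le I'_i\le I_{i+1}.$$

The first inequality follows from Eq. 6. For the second, let $u=(v,j,i)$ and $u^+=(v,j,i+1)$. Exchanging these two coins preserves the law of $X$ and fixes all coins before $u$. Hence $q'_u$ is the expectation of $q_{u^+}$ given the coins before $u$, and Jensen's inequality applies.

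The sum $\sum_{i\le r}(I'_i-I_i)$ is thus at most $I_{r+1}$. In turn, $I_{r+1}$ is at most each of the $\gamma^{-3}$ numbers $I'_{r+1},\dots,I'_{r^+}$. Summing over the layers and using Eqs. 5 and 6,

$$\sum_{u\text{ in the game}}\mathbb E\,d(q'_u\|q_u)\le\gamma^3H(F).\tag{7}$$

The player now simulates $X$, setting $X_u=\mathbf 1[\xi_u<q'_u]$ for the coins of the game and sampling the other coins privately. The player buys the level $(1-\gamma)q_u$, rounded down, which is known before the round starts. The player kills every coin that comes up with $X_u=0$. All surviving coins have $X_u=1$, so this strategy is legal.

By convexity, $d((1-\gamma)q_u\|(1-\gamma)\pi_u)\le d(q_u\|\pi_u)$. By Eqs. 5 and 6, the levels cost at most $H(F)+\eta$ in expectation. Given the earlier coins, $u$ can be killed only if $q'_u<(1-\gamma)q_u$, and then with probability at most

$$(q_u-q'_u)-\gamma q_u\le\frac{(q_u-q'_u)^2}{4\gamma q_u}\le\frac{d(q'_u\|q_u)}{2\gamma}.$$

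The last step uses $d(q'\|q)\ge(q-q')^2/(2q)$ for $q'\le q$. By Eq. 7, the kills cost at most $\frac1\gamma\cdot\frac1{2\gamma}\cdot\gamma^3H(F)\le\gamma H(F)$ in expectation. □

### 6.2. From the Game to an Oblivious Bound

PROOF OF THEOREM 6.1. *Sampling.* For each round, draw $M$ independent samples of the vector $(\xi_u)$. Only the position of each $\xi_u$ among the levels is needed. In the *sampled game*, nature picks one of these $M$ vectors uniformly in each round. Let $\hat\Gamma(F)$ be its value, and let $n$ be the number of coins in the game.

Fix a round, a family $F$, a legal state, and a choice of levels. In the original game, the optimal remaining price after nature's move lies in $[0,(1+1/\gamma)n]$, since the player can kill everything and buy level 0 from then on. There are at most $kr\,2^{|E|+|V|}(J+1)^n$ such choices. By Hoeffding's inequality, a polynomial $M$ makes all the corresponding sample means accurate to $\eta/(kr)$, with probability at least $1-\delta/2$. Backward induction then gives

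$$|\hat\Gamma(F)-\Gamma(F)|\le\eta\quad\text{for all }F\subseteq E.\tag{8}$$

*The linear program.* A *scenario* $\sigma\in[M]^{kr}$ lists nature's picks. There are polynomially many scenarios. We use three kinds of nonnegative variables:

- $z_{u,g}$ for $g<J$, with one copy for each sequence of picks before the round of $u$;
- $b_u$, with one copy for each sequence of picks up to and including that round;
- $\ell_v$, with one copy for each sequence of picks up to and including the last round of the layer of $v$.

We minimize the average over all scenarios of $\sum_u\big(b_u/\gamma+\sum_gd_{u,g}z_{u,g}\big)$. In every scenario, with $Z_u=\sum_{g:\,q_{u,g}\le\xi_u}z_{u,g}$, we require

$$\ell_v\le Z_u+b_u\quad\text{for each coin $u$ of $v$ with }\xi_u<q_{u,J},\tag{9}$$

$$\sum_{v\in e}\ell_v\ge1\quad\text{for each }e\in E.\tag{10}$$

The program is feasible. Let $L$ be its optimum, let $\lambda_{e,\sigma}$ be optimal dual multipliers for Eq. 10, and put $\hat w_e=\sum_\sigma\lambda_{e,\sigma}$. Equation 9 is homogeneous. Duality therefore gives $\hat w(E)=L$, and it shows that every nonnegative solution of Eq. 9 has objective value at least $\sum_{e,\sigma}\lambda_{e,\sigma}\sum_{v\in e}\ell_v(\sigma)$.

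An optimal deterministic strategy in the sampled game for $F$ gives such a solution. Let $z$ indicate the levels bought, let $b$ indicate the kills, and let $\ell_v$ indicate that $v$ is not live. This solution satisfies Eq. 10 for all $e\in F$. Hence

$$\hat w(F)\le\hat\Gamma(F)\quad\text{for all }F\subseteq E.\tag{11}$$

*Rounding.* We show that $\hat\Gamma(E)\le\rho L$. Take an optimal solution, and define a random threshold $t_v$ for each variable.

- In the general case, put $t_v=\theta_a$ for $v\in V_a$, with the thresholds of Sect. 4.3.
- For a linear query, use the network of Theorem 5.1. Draw $\theta$ uniformly from $(0,1]$, and let $t_v$ be $\theta$ minus the $\ell$-distance from the sources to the tail of $v$.

In both cases, $t_v$ is known before the layer of $v$ begins. In each scenario, it lies in an interval of length $s$ with probability at most $\rho s$. Almost surely, every term contains a variable with $0<t_v\le\ell_v$. In the first case this follows from $\sum_a\theta_a=1$. In the second, take an arc of the path on which the distance passes from below $\theta$ to at least $\theta$.

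For a coin $u$ of $v$, play as follows. If $t_v\le0$, buy the top level and do not kill. Otherwise, buy the least level $g<J$ with $z_{u,0}+\dots+z_{u,g}\ge t_v$, or the top level if there is none. Kill $u$ if it comes up and $t_v\le Z_u+b_u$.

If $t_v>0$ and $u$ comes up, then $Z_u<t_v$ and Eq. 9 applies to $u$. A variable with $0<t_v\le\ell_v$ is therefore never live, and the strategy is legal. In each scenario, level $g<J$ is bought with probability at most $\rho z_{u,g}$, and $u$ is killed with probability at most $\rho b_u$. This proves $\hat\Gamma(E)\le\rho L$.

*Removing the error.* By Lemma 6.3 and Eqs. 8 and 11,

$$\hat w(F)\le(1+\gamma)H(F)+2\eta,\qquad\rho\,\hat w(E)\ge(1-\gamma)^{6k}H(E)-\eta.$$

Set $w_e=\max(0,\hat w_e-2\eta)/(1+\gamma)$. If $w(F)>0$, then $(1+\gamma)w(F)\le\hat w(F)-2\eta$. So $w$ is an oblivious lower bound. If $H(E)\ge\gamma$, then

$$w(E)\ge(1-\gamma)^{6k+1}\frac{H(E)}\rho-3|E|\eta\ge\big(1-(6k+2)\gamma\big)\frac{H(E)}\rho\ge(1-\varepsilon)\frac{H(E)}{\rho}.$$

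*Small probabilities.* For $H(E)<\gamma$, we compute a second bound, following Karp and Luby [1983]. Order the terms, and let $a_e$ be the probability that $e$ is the first true term. Then $a(F)\le\mathbb P[\varphi_F]\le H(F)$ for all $F$, and $a(E)=\mathbb P[\varphi_E]$.

Estimate $a_e$ by sampling conditioned on $e$ being true, subtract the error margin, and truncate at 0. With polynomially many samples and probability at least $1-\delta/2$, this gives a vector $w'\ge0$ with

$$a_e-\frac{\gamma}{|E|}\prod_{v\in e}p_v\le w'_e\le a_e\quad\text{for all }e.$$

So $w'$ is an oblivious lower bound, and $w'(E)\ge(1-\gamma)\mathbb P[\varphi_E]$. When $H(E)<\gamma$, this is at least $(1-\gamma)^2H(E)$. The algorithm returns whichever of $w$ and $w'$ has the larger sum. □

Theorem 6.1 and Prop. 5.3 give a second dichotomy with the same boundary.

COROLLARY 6.4 (APPROXIMATING THE WEIGHT). *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix a Boolean conjunctive query $Q$ without self-joins. Then $-\ln(1-\mathbb P[Q])$ can be estimated within every fixed relative error in randomized polynomial time iff $Q$ is linear.*

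## 7. ILLUSTRATIONS OF EXACT BOUNDS

*Example* 7.1 (*The Path $P_4$*). Take $x_1z_1\vee x_2z_1\vee x_2z_2$ with all probabilities $\frac12$. Its probability is $\frac12$. If only $x_2$ or only $z_1$ is dissociated, optimizing over the one-variable rule gives the lower bound $\frac7{16}$.

Now give the three terms the independent probabilities $\frac14,\frac16,\frac15$. The table lists the probability that no selected term is true.

| Selected terms | 1 | 2 | 3 | 1,2 | 2,3 | 1,3 | 1,2,3 |
|---|---|---|---|---|---|---|---|
| Original | 3/4 | 3/4 | 3/4 | 5/8 | 5/8 | 9/16 | 1/2 |
| Dissociated | 3/4 | 5/6 | 4/5 | 5/8 | 2/3 | 3/5 | 1/2 |

The bound is oblivious and exact. It is also exact on the prefix selection that keeps only $x_1$. ∎

*Example* 7.2 (*Arbitrary Chains Fail*). Theorem 4.2 does not extend to arbitrary nested selections. In Example 7.1, suppose a bound is exact on term 2 alone, so that this term fails with probability $\frac34$. The selections $\{1,2\}$ and $\{2,3\}$ force each other term to fail with probability at least $\frac56$. All three then fail with probability at least $\frac{25}{48}>\frac12$, so the bound is not exact. Indeed, $H$ is not submodular here, since $(\frac58)^2>\frac34\cdot\frac12$. ∎

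*Example* 7.3 (*Symmetric Graphs*). Let $E$ be the edge set of an edge-transitive bipartite graph, with equal probabilities on all vertices. Oblivious lower bounds form a convex set, so we can average an exact one over the automorphisms. Thus $w_e=H(E)/|E|$ is oblivious, as claimed in Example 1.1.

For probabilities $\frac12$, this is a statement about counting. Let the graph have $n$ vertices, and let $i(F)$ count the independent sets of its spanning subgraph with edge set $F\ne\emptyset$. Then

$$\big(i(F)/2^n\big)^{1/|F|}\le\big(i(E)/2^n\big)^{1/|E|}.\qquad∎$$

## 8. RELATED WORK AND DISCUSSION

Van den Heuvel et al. [2019] improve dissociation lower bounds by optimizing over the choices that the one-variable rule allows, within an anytime algorithm. Example 1.1 shows that the best such bound for one dissociation can be a factor $\Omega(n)$ below a simultaneous one. Chou et al. [2018] develop oblivious bounds for more general weighted model counting.

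The closest earlier inequality we know is the graphical Brascamp–Lieb inequality of Sah et al. [2020, Theorem 1.12]. In our terms, it gives oblivious lower bounds for triangle-free 2-DNFs that depend only on degrees and endpoint probabilities. It covers Example 1.1 and is much easier to evaluate than our bounds. It is not exact in general: on $P_4$ with equal probabilities tending to 1, it recovers three quarters of $H(E)$ in the limit.

An exact oblivious bound is a core allocation of the cooperative game with cost function $H$, and Prop. 3.3 for $m=1$ is the criterion of Bondareva [1963] and Shapley [1967]. The link between nonempty cores and integral linear programs is known for deterministic packing and covering games [Deng et al. 1999]. That setting corresponds to probabilities tending to 1, where Theorem 4.2 becomes the max-flow min-cut theorem, in the parametric form of Gallo et al. [1989] when $m>1$.

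The closest work in method is that of Liu and Yin [2026]. They relax the identity of Hazan and Jaakkola to fractional online decisions, and show through the Lovász extension that nothing is lost for log-supermodular weights. This gives additive estimates of log-partition functions and an $\exp(\tilde O(n^{1/3}))$-time approximation of the number of independent sets in bipartite graphs. For bipartite DNFs, our threshold rounding is the same mechanism. We apply it to a combination of optimal strategies for *different* subformulas, and we use distances to extend it to networks. Our algorithm has relative error in $H(E)$, and its output must be valid for all $2^{|E|}$ subformulas at once.

Section 6 adapts several other known ideas. Equation 7 is in the spirit of the pinning lemma [Montanari 2008; Raghavendra and Tan 2012]. The random removal of coins is the sprinkling argument of Aizenman et al. [1983]. Sampling a game of constant depth follows Kearns et al. [2002] and Swamy and Shmoys [2012]. In Sect. 5, the construction from a triad is modeled on the reductions of Freire et al. [2015] and Makhija and Gatterbauer [2023].

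## 9. OUTLOOK

For linear queries, the weakness of dissociation lower bounds comes from treating the variables one at a time. Obliviousness itself forces no loss on the unselected query. Two questions remain open.

The first is to characterize the positive DNFs that have exact oblivious bounds for all probabilities. By Lemma 3.4, such a DNF must have $\tau=\tau^*$ for all positive costs, so its minimal terms form an *ideal clutter*. Theorem 4.2 proves the converse for paths. We do not know whether it holds for all ideal clutters, or even for the $s$–$t$ cuts of a graph.

The second is whether nearly exact bounds can be found deterministically, or quickly enough to run inside a database system. The bounds of Theorem 6.1 are oblivious only with high probability, and its linear program is far too large for practical use.
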